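\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbf I}
\newcommand{\Q}{\mathbf Q}
\newcommand{\W}{\mathbf W}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bPi}{\boldsymbol\Pi}

\title{A Short Convergence Proof for\\ Preconditioned Inexact Stochastic ADMM}
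\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent PISA, the preconditioned inexact stochastic ADMM of Zhou, Wang, Luo, Zhu and Li, is designed to train deep models on heterogeneous data. Its main guarantee is that the iterates converge, at a linear rate, when the gradient is Lipschitz on a bounded region. The original proof rests on a descent analysis of a modified augmented Lagrangian. This paper replaces that analysis by two scalar inequalities, which exhibit PISA as gradient descent with a controlled error and summable step sizes. One induction keeps the iterates in a sublevel set, and a geometric series gives the convergence and its rate. The original proof tacitly uses a bound on all mini-batch gradients over a ball. We obtain the same conclusions from a weaker bound at the starting point alone, and show that the theorem is false if this bound is dropped too. A second example shows that the limit need not be stationary.
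\end{abstract}

\section{Introduction}

Deep models are often trained on data held by several nodes. The local losses may differ widely, and their gradients are rarely globally Lipschitz. Zhou et al.\ \cite{pisa} proposed PISA for this setting. Their main theorem \cite[Theorem 3.1]{pisa} and its quantitative form \cite[Theorem 3.2]{pisa} state that the whole sequence of iterates converges linearly under a Lipschitz condition on one ball. We give a short proof of both, beginning with the earlier ideas that it uses.

\subsection{Analyses of gradient-based algorithms}

Viewing a method as gradient descent with errors is classical \cite{bt}. When the error obeys a contracting recursion, a convenient merit function is the objective plus a multiple of the squared error, as in the analyses of PAGE \cite{page} and EF21 \cite{ef21}. When smoothness is only local, one can show by induction that the trajectory stays in a sublevel set; see, for instance, Li et al.\ \cite{li}. We use both devices.

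\subsection{Analyses of ADMM-based algorithms}

A rapidly growing penalty can force the iterates of the alternating direction method of multipliers (ADMM) to form a Cauchy sequence. Chan et al.\ \cite{chan} used this for plug-and-play ADMM with bounded gradients, and Gavaskar and Chaudhury \cite{gc} completed their proof. Lin et al.\ \cite{lin} had observed that optimality can be lost when the reciprocals of the penalties are summable.

The proof in \cite{pisa} also ends with a Cauchy argument. Most of its work goes into showing that the iterates are bounded. It estimates the next iterate a priori, bounds the augmented Lagrangian from below, controls the multiplier increments, and splits the change of the Lagrangian into four parts. Later, Sha et al.\ \cite{sha} stated linear rates for a different, decentralized algorithm. Xiao and Razaviyayn \cite{xr} tested other penalty rules on a variant of PISA, but their residual bounds concern exact convex ADMM. We know of no other proof of the PISA theorem.

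\subsection{Contributions}

\textit{a) A short proof.} We eliminate the multipliers and summarize all local variables by one number. The four estimates just listed become unnecessary, and the convergence of the Lagrangian follows from that of the iterates. The only optimization result used is the quadratic upper bound for a function with Lipschitz gradient. Table \ref{tab} compares the two proofs.

\textit{b) A weaker working hypothesis.} In \cite{pisa}, a constant defined through differences of gradients is also used to bound the gradients themselves. If it is read so that this use is valid, our theorems contain Theorems 3.1 and 3.2 of \cite{pisa}, with the same parameter ranges and the same threshold for the penalty. If it bounds differences only, those theorems are false (Section \ref{sec:ex1}), and we repair them by one condition at the starting point.

\textit{c) The nature of the limit.} The further claim \cite[Theorem 3.3]{pisa} that the limit is stationary cannot be recovered (Section \ref{sec:ex2}). Our inequalities give a finite-horizon gradient bound in its place.

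\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs, in the notation of Section \ref{sec:conv}.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & Zhou et al.\ \cite{pisa} & This paper\\ \hline
Merit function & modified augmented Lagrangian & objective plus one square\\
Its lower bound & separate lemma & by definition\\
One-step estimate & four parts and a multiplier lemma & one gradient step\\
Staying in the ball & a priori bounds on $m+1$ iterates & continuity along a segment\\
Gradient bound used & $512\|\nabla F_i(\cdot\,;\B)\|^2\le\sigma^0$ on $\N(2\delta)$ & $\|\nabla F_i(0)\|^2\le\sigma^0$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization and Notation}

Section \ref{sec:alg} recalls the algorithm, Section \ref{sec:conv} states the results, and Section \ref{sec:ex} gives the two examples. The appendix contains the proofs; the main one occupies Appendices \ref{app:facts}--\ref{app:main}.

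We write $[m]:=\{1,\dots,m\}$ and $\N(r):=\{\bw\in\R^p:\|\bw\|\le r\}$, with the Euclidean norm. The order $\preceq$ is the semidefinite order on symmetric matrices. For any sequence, $\triangle\bv^\ell:=\bv^\ell-\bv^{\ell-1}$. A superscript $\ell$ is an iteration index, except on $\gamma$ and $\gamma_i$, where it is a power.

\section{Preconditioned Inexact Stochastic ADMM}\label{sec:alg}

\subsection{Model description}

A finite data set $\D$ is partitioned into nonempty sets $\D_1,\dots,\D_m$, with weights $\alpha_i:=|\D_i|/|\D|$. Each sample $\bx$ has a continuously differentiable loss $f(\cdot\,;\bx)$ on $\R^p$. Fix $0\le\lambda\le\mu$. For a nonempty batch $\B\subseteq\D_i$, put
\[
F_i(\bw;\B):=\frac1{|\B|}\sum_{\bx\in\B}f(\bw;\bx)+\frac{\mu-\lambda}2\|\bw\|^2,\qquad F_i(\bw):=F_i(\bw;\D_i).
\]
Let $F:=\sum_i\alpha_iF_i$. The objective is $F_\lambda:=F+\frac\lambda2\|\cdot\|^2$, and as in \cite{pisa} we assume $F^*:=\inf F_\lambda>-\infty$. Node $i$ keeps a copy $\bw_i$ of $\bw$ and a multiplier $\bpi_i$ for the constraint $\bw_i=\bw$. These are collected in $\W:=(\bw_1,\dots,\bw_m)$ and $\bPi:=(\bpi_1,\dots,\bpi_m)$.

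\subsection{The algorithm}

PISA has parameters $\gamma_i\in[3/4,1)$ and $\sigma_i^0,\rho_i,\eta_i>0$, and starts from $\bw^0=\bw_i^0=\bpi_i^0=0$. Its penalties are $\sigma_i^\ell:=\sigma_i^0/\gamma_i^\ell$. For $\ell=0,1,\dots$, it first computes
\begin{equation}\label{alg-w}
\bw^{\ell+1}=\frac1{t_\ell}\sum_{i=1}^m\alpha_i\big(\sigma_i^\ell\bw_i^\ell+\bpi_i^\ell\big),\qquad t_\ell:=\lambda+\sum_{i=1}^m\alpha_i\sigma_i^\ell .
\end{equation}
Each node then draws a nonempty batch $\B_i^{\ell+1}\subseteq\D_i$, forms $\bg_i^{\ell+1}:=\nabla F_i(\bw^{\ell+1};\B_i^{\ell+1})$, picks any matrix $0\preceq\Q_i^{\ell+1}\preceq\eta_i\I$, and sets
\begin{align}
\bw_i^{\ell+1}&=\bw^{\ell+1}-\big(\sigma_i^{\ell+1}\I+\rho_i\Q_i^{\ell+1}\big)^{-1}\big(\bpi_i^\ell+\bg_i^{\ell+1}\big),\label{alg-wi}\\
\bpi_i^{\ell+1}&=\bpi_i^\ell+\sigma_i^{\ell+1}\big(\bw_i^{\ell+1}-\bw^{\ell+1}\big).\label{alg-pi}
\end{align}
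Write $\bd_i^\ell:=\bw_i^\ell-\bw^\ell$ and $\Q_i^0:=0$. Along a run, the augmented Lagrangian and its modification in \cite{pisa} take the values
\begin{align}
\cL^\ell&:=\sum_{i=1}^m\alpha_i\Big[F_i(\bw_i^\ell)+\langle\bpi_i^\ell,\bd_i^\ell\rangle+\frac{\sigma_i^\ell}2\|\bd_i^\ell\|^2\Big]+\frac\lambda2\|\bw^\ell\|^2,\label{def-L}\\
\widetilde\cL^\ell&:=\cL^\ell+\sum_{i=1}^m\alpha_i\Big[\frac8{\sigma_i^\ell}\|\rho_i\Q_i^\ell\bd_i^\ell\|^2+\frac{\gamma_i^\ell}{16(1-\gamma_i)}\Big].\label{def-Lt}
\end{align}

\section{Convergence of PISA}\label{sec:conv}

We keep the constants of \cite{pisa}. With $\B$ and $\B'$ ranging over the nonempty subsets of $\D_i$, let
\begin{equation}\label{def-eps}
\varepsilon_i(r):=\sup_{\B,\B',\ \bw\in\N(r)}64\,\|\nabla F_i(\bw;\B)-\nabla F_i(\bw;\B')\|^2 .
\end{equation}
Put $\gamma:=\max_i\gamma_i$, fix $\sigma>0$, and define
\begin{align}
\Omega&:=\Big\{(\bw,\W):\ F_\lambda(\bw)+\frac\sigma2\sum_{i=1}^m\alpha_i\|\bw_i-\bw\|^2\le F(0)+\frac1{1-\gamma}\Big\},\\
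\delta&:=\sup_{(\bw,\W)\in\Omega}\max\{\|\bw\|,\|\bw_1\|,\dots,\|\bw_m\|\}>0 .
\end{align}
The radius $\delta$ is taken to be finite in \cite{pisa}. We also allow $\delta=\infty$, with $\N(\infty)=\R^p$.

\subsection{Convergence analysis}

The following assumption and threshold are those of \cite{pisa}.

\begin{assumption}\label{ass}
For each $i\in[m]$ and $\bx\in\D_i$, the map $\nabla f(\cdot\,;\bx)$ is $c_i$-Lipschitz on $\N(2\delta)$.
\end{assumption}

\noindent With $r_i:=c_i+\mu-\lambda$, the initial penalties are required to satisfy
\begin{equation}\label{sigma}
\sigma^0:=\min_i\sigma_i^0\ \ge\ 8\max_i\big\{\sigma,\ \rho_i\eta_i,\ r_i,\ \delta^{-2},\ \varepsilon_i(2\delta)\big\}.
\end{equation}

The proofs of Lemmas B.2 and B.3 and of Theorem 3.1 in \cite{pisa} use the inequality $64\|\bg_i^\ell\|^2\le\varepsilon_i(2\delta)$. This does not follow from \eqref{def-eps}, since $\varepsilon_i=0$ whenever $\D_i$ is a single sample. It is valid if the supremum also admits the empty batch, with gradient zero. Under that reading, \eqref{sigma} includes the bound
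\begin{equation}\label{strong}
512\,\|\nabla F_i(\bw;\B)\|^2\le\sigma^0\qquad\text{for all $i$, all batches $\B\subseteq\D_i$ and all $\bw\in\N(2\delta)$}.
\end{equation}
We need only the following consequence of \eqref{strong}:
\begin{equation}\label{start}
\|\nabla F_i(0)\|^2\le\sigma^0\qquad\text{for all } i\in[m].
\end{equation}
So \eqref{start} is automatic under the reading that the original proof requires. Under the other reading it cannot be omitted, by Section \ref{sec:ex1}. \emph{All results of this section concern a run of PISA under Assumption \ref{ass}, \eqref{sigma} and \eqref{start}.}

The local variables enter the analysis through the single number $b_\ell$, where
\[
s_\ell:=\frac{\sigma^0}{\gamma^\ell},\qquad \nu:=\max_i\frac{\sqrt{\varepsilon_i(2\delta)}}8,\qquad b_\ell:=\nu+\max_i\sigma_i^\ell\|\bd_i^\ell\| .
\]
The first lemma says that $\bw^\ell$ takes a gradient step of size $1/t_\ell$ with gradient error at most $b_\ell$, and that little of this error is passed to the next step.

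\begin{lemma}\label{lem:step}
We have $\bw^1=0$ and $b_1^2\le2\sigma^0$. For $\ell\ge1$,
\begin{align}
\big\|t_\ell\triangle\bw^{\ell+1}+\nabla F_\lambda(\bw^\ell)\big\|&\le b_\ell&&\text{if }\bw^\ell\in\N(2\delta),\label{step}\\
b_{\ell+1}&\le\tfrac18b_\ell+\tfrac18s_\ell\|\triangle\bw^{\ell+1}\|+2\nu&&\text{if }\bw^\ell,\bw^{\ell+1}\in\N(2\delta).\label{error}
\end{align}
\end{lemma}

\noindent It is proved in Appendix \ref{app:step}. Next define a merit function and a sublevel set by
\[
V_\ell:=F_\lambda(\bw^\ell)+\frac{b_\ell^2}{s_\ell},\qquad S:=\Big\{\bw:\ F_\lambda(\bw)\le F(0)+\frac1{1-\gamma}\Big\}.
\]
Taking $\bw_i=\bw$ in $\Omega$ shows that $S\subseteq\N(\delta)$.

\begin{lemma}\label{lem:level}
For every $\ell\ge1$, we have $\bw^\ell\in S$ and
\begin{equation}\label{descent}
V_{\ell+1}\le V_\ell-\frac13\Big(\frac{b_\ell^2}{s_\ell}+s_\ell\|\triangle\bw^{\ell+1}\|^2\Big)+\frac{12\nu^2}{s_{\ell+1}} .
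\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:level}. Both lemmas hold for every choice of batches and preconditioners. Randomness matters only for the statements about mean multipliers. Let $\E_\ell$ denote expectation conditional on the history before the batches $\B_i^\ell$ are drawn. For those statements we use, as \cite{pisa} does, that the sampling is unbiased: $\E_\ell\bg_i^\ell=\nabla F_i(\bw^\ell)$. The operator in this identity is written $\E$ in \cite{pisa}. We reserve $\E$ for the full expectation and treat both.

\begin{theorem}\label{thm:conv}
The following hold.
\begin{itemize}
\item[1)] Both $\{\cL^\ell\}$ and $\{\widetilde\cL^\ell\}$ converge, and $\triangle\bw^\ell$, $\triangle\bw_i^\ell$, $\bw_i^\ell-\bw^\ell$ and $\widetilde\cL^\ell-\cL^\ell$ tend to zero for each $i\in[m]$.
\item[2)] Both $\{(\bw^\ell,\W^\ell,\E_\ell\bPi^\ell)\}$ and $\{\E\bPi^\ell\}$ converge.
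\end{itemize}
\end{theorem}

\subsection{Complexity analysis}

The same argument gives the rate. Let $\bw^\infty:=\lim_\ell\bw^\ell$.

\begin{theorem}\label{thm:rate}
There are constants $C_1,C_2$, independent of the batches and preconditioners chosen, such that for all $\ell\ge0$ and $i\in[m]$,
\begin{align}
\max\big\{\|\bw^\ell-\bw^\infty\|,\ \|\bw_i^\ell-\bw^\infty\|,\ \|\E_\ell\bpi_i^\ell+\nabla F_i(\bw^\infty)\|\big\}&\le C_1\gamma^\ell,\label{rate-w}\\
\max\big\{|F_\lambda(\bw^\ell)-F_\lambda(\bw^\infty)|,\ |\cL^\ell-F_\lambda(\bw^\infty)|,\ |\widetilde\cL^\ell-F_\lambda(\bw^\infty)|\big\}&\le C_2\gamma^\ell.\label{rate-F}
\end{align}
Moreover, $\|\E\bpi_i^\ell+\E\nabla F_i(\bw^\infty)\|\le C_1\gamma^\ell$.
\end{theorem}

\noindent Theorems \ref{thm:conv} and \ref{thm:rate} are proved together in Appendix \ref{app:main}.

\begin{remark}
Under the hypotheses of \cite[Theorems 4.1 and 4.2]{pisa}, the variants SISA and NSISA are instances of PISA with $0\preceq\Q_i^\ell\preceq\eta_i\I$. Given \eqref{start}, both theorems therefore apply to them.
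\end{remark}

Theorem 3.3 of \cite{pisa} asserts that $\E\|\nabla F_\lambda(\bw^\infty)\|^2=0$ and $\E\|\nabla F_\lambda(\bw^T)\|^2=O(\gamma^T)$, provided that $(1-\gamma)/(1-\gamma^T)\to0$ as $T\to\infty$. No fixed $\gamma<1$ meets this proviso, because the ratio tends to $1-\gamma$. If $\gamma$ may depend on $T$, Section \ref{sec:ex2} refutes both conclusions. The ratio does appear in the following bound, proved in Appendix \ref{app:grad}.

\begin{theorem}\label{thm:grad}
If $\gamma_i=\gamma$ for all $i$, then with $\kappa:=t_0/\sigma^0$ and any $T\ge1$,
\[
\min_{1\le\ell\le T}\|\nabla F_\lambda(\bw^\ell)\|^2\le8\kappa^2\Big[\sigma^0\big(F(0)-F^*+2\big)\frac{1-\gamma}{1-\gamma^T}+9\nu^2\Big].
\]
\end{theorem}

\section{Two Examples}\label{sec:ex}

In both examples $p=1$, $\mu=\lambda=0$, $\sigma=\rho_i=\eta_i=1$ and $\sigma_i^\ell=s_\ell$. Each node holds one sample, so the run is deterministic and $\varepsilon_i=0$. Write $u_\ell:=\bw^\ell$ and $q_\ell:=\sum_i\alpha_i\bpi_i^\ell$. Then $u_1=q_0=0$, and \eqref{alg-w} and \eqref{alg-pi} give
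\begin{equation}\label{reflect}
u_{\ell+1}=u_\ell+\frac{2q_\ell-q_{\ell-1}}{s_\ell},\qquad\ell\ge1 .
\end{equation}
If $\ell\ge1$ and all $\Q_i^\ell$ vanish, then $q_\ell=-F'(u_\ell)$ by \eqref{alg-wi} and \eqref{alg-pi}. Thus \eqref{reflect} is a forward-reflected step of the kind studied in \cite{mt}.

\subsection{Divergence without the starting condition}\label{sec:ex1}

Take $m=2$, $\gamma=3/4$ and, for $M>0$,
\[
F_1(w)=w^4/4+Mw,\qquad F_2(w)=w^4/4-Mw .
\]
Both losses are convex and bounded below. The set $\Omega$ is given by $w^4+(w_1-w)^2+(w_2-w)^2\le16$, so $2\le\delta\le6$ and we may take $r_i=3\cdot12^2=432$. Hence $\sigma^0=3456$ satisfies \eqref{sigma} for every $M$.

Let $\Q_1^1=1$ and let all other preconditioners be zero. Then $q_1=M/(2s_1+2)$ and $u_2=2q_1/s_1$, while $q_\ell=-u_\ell^3$ for $\ell\ge2$. For large $M$, the inequalities
\[
u_\ell^2\ge3s_\ell,\qquad|q_{\ell-1}|\le|u_\ell|^3
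\]
hold at $\ell=2$. Whenever they hold at some $\ell\ge2$, \eqref{reflect} gives $|u_{\ell+1}|\ge|u_\ell|^3/s_\ell-|u_\ell|\ge2|u_\ell|$, so they hold at $\ell+1$. Therefore $|u_\ell|\to\infty$, although Assumption \ref{ass} and \eqref{sigma} are satisfied.

\subsection{A limit that is not stationary}\label{sec:ex2}

Take $m=1$, $F(w)=(w-1)^2/2$ and zero preconditioners. Choose any $\gamma\in[3/4,1)$ and any $\sigma^0$ satisfying \eqref{sigma}, under either reading of $\varepsilon_1$. Then $\sigma^0\ge8$, so \eqref{start} holds. For $\ell\ge1$ we have $q_\ell=1-u_\ell$, and \eqref{reflect} becomes
\[
q_{\ell+1}=(1-2/s_\ell)\,q_\ell+q_{\ell-1}/s_\ell,\qquad q_0=0,\quad q_1=1 .
\]
All $q_\ell$ are nonnegative, and hence $q_{\ell+1}\ge(1-2/s_\ell)q_\ell\ge e^{-4/s_\ell}q_\ell$. Since $\sum_\ell8/s_\ell\le1/(1-\gamma)$,
\[
|F'(u_T)|^2=q_T^2\ge e^{-1/(1-\gamma)}\qquad\text{for all }T\ge1 .
\]
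So the limit is not stationary for any $\gamma$. For $\gamma=1-T^{-1/3}$ with $T>64$, which is among the choices suggested in \cite{pisa}, this lower bound is $e^{-T^{1/3}}$, whereas $\gamma^T\le e^{-T^{2/3}}$.

\section{Conclusion}

PISA is an inexact gradient method whose step sizes decay geometrically. A sublevel-set induction bounds its search directions, and its linear convergence then follows by summation. The rate $\gamma$ comes from the penalty schedule, which explains both why so few assumptions are needed and why the limit can fail to be stationary.

\appendix
\section{Appendix: Proofs}

\subsection{Useful facts}\label{app:facts}

\begin{itemize}
\item The definitions and \eqref{sigma} give
\begin{equation}\label{sizes}
\sigma^0\le s_\ell\le\sigma_i^\ell,\qquad t_\ell\ge s_\ell+\lambda,\qquad0\preceq\rho_i\Q_i^\ell\preceq\frac{\sigma^0}8\I,\qquad\nu\le\frac{\sqrt{\sigma^0}}{16}.
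\end{equation}

\item Each $\nabla F_i(\cdot\,;\B)$ is Lipschitz on $\N(2\delta)$ with constant $r_i\le\sigma^0/8$, and changing the batch changes it by at most $\nu$. Hence, for $\bv,\bw\in\N(2\delta)$,
\begin{gather}
\|\nabla F_i(\bv;\B)-\nabla F_i(\bw;\B')\|\le\nu+\frac{\sigma^0}8\|\bv-\bw\|,\label{lip}\\
F_\lambda(\bv)\le F_\lambda(\bw)+\langle\nabla F_\lambda(\bw),\bv-\bw\rangle+\Big(\frac{\sigma^0}{16}+\frac\lambda2\Big)\|\bv-\bw\|^2.\label{quad}
\end{gather}

\item \emph{Segment principle.} If a segment starts in $S$ and all its points in $\N(2\delta)$ belong to $S$, then the whole segment lies in $S$. Indeed, to leave $\N(2\delta)$ it would have to pass through a point of norm $2\delta$, and $S\subseteq\N(\delta)$ contains no such point.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
We begin by rearranging the updates, as is also done in \cite{pisa}. For $\ell\ge1$, \eqref{alg-wi} and \eqref{alg-pi} read
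\begin{equation}\label{id1}
(\sigma_i^\ell\I+\rho_i\Q_i^\ell)\bd_i^\ell=-\bpi_i^{\ell-1}-\bg_i^\ell,\qquad\bpi_i^\ell=-\bg_i^\ell-\rho_i\Q_i^\ell\bd_i^\ell .
\end{equation}
Inserting the second identity and $\bw_i^\ell=\bw^\ell+\bd_i^\ell$ into \eqref{alg-w} gives
\begin{equation}\label{id2}
t_\ell\triangle\bw^{\ell+1}+\lambda\bw^\ell=\sum_{i=1}^m\alpha_i\big[(\sigma_i^\ell\I-\rho_i\Q_i^\ell)\bd_i^\ell-\bg_i^\ell\big].
\end{equation}
Add $\nabla F(\bw^\ell)$ to both sides. Since $0\preceq\sigma_i^\ell\I-\rho_i\Q_i^\ell\preceq\sigma_i^\ell\I$ and $\|\nabla F_i(\bw^\ell)-\bg_i^\ell\|\le\nu$, we obtain \eqref{step}.

As $\Q_i^{\ell+1}\succeq0$, \eqref{id1} and \eqref{sizes} yield
\begin{equation}\label{id3}
\sigma_i^{\ell+1}\|\bd_i^{\ell+1}\|\le\|\bpi_i^\ell+\bg_i^{\ell+1}\|\le\tfrac18\sigma_i^\ell\|\bd_i^\ell\|+\|\bg_i^{\ell+1}-\bg_i^\ell\|,
\end{equation}
and \eqref{error} follows from \eqref{lip}. Finally, the initialization gives $\bw^1=0$ and $\sigma_i^1\|\bd_i^1\|\le\|\bg_i^1\|$. By \eqref{start}, $\|\bg_i^1\|\le\sqrt{\sigma^0}+\nu$. Hence $b_1\le\frac98\sqrt{\sigma^0}$, and so $b_1^2\le2\sigma^0$.
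\end{proof}

\subsection{Proof of Lemma \ref{lem:level}}\label{app:level}

\begin{proof}
We show by induction that
\begin{equation}\label{ind}
V_\ell\le F(0)+1+\gamma+\dots+\gamma^\ell,
\end{equation}
which implies $\bw^\ell\in S$. For $\ell=1$, Lemma \ref{lem:step} gives $V_1\le F(0)+2\gamma$.

Assume \eqref{ind}, and put $h:=\|\triangle\bw^{\ell+1}\|$. By \eqref{step}, $\langle\nabla F_\lambda(\bw^\ell),\triangle\bw^{\ell+1}\rangle\le b_\ell h-t_\ell h^2$. Let $\bz=\bw^\ell+\theta\triangle\bw^{\ell+1}$, with $\theta\in[0,1]$, lie in $\N(2\delta)$. Then \eqref{quad}, \eqref{sizes} and $\theta^2\le\theta$ give
\begin{equation}\label{seg}
F_\lambda(\bz)-F_\lambda(\bw^\ell)\le\theta\Big(b_\ell h-\frac{15}{16}s_\ell h^2\Big)\le\theta\Big(\frac{b_\ell^2}{2s_\ell}-\frac7{16}s_\ell h^2\Big).
\end{equation}
Thus $F_\lambda(\bz)\le V_\ell$, so $\bz\in S$. By the segment principle, $\bw^{\ell+1}\in S$. We may therefore take $\theta=1$ in \eqref{seg} and apply \eqref{error}. Squaring \eqref{error} and using $s_{\ell+1}\ge s_\ell$, we get
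\[
\frac{b_{\ell+1}^2}{s_{\ell+1}}\le\frac3{64}\Big(\frac{b_\ell^2}{s_\ell}+s_\ell h^2\Big)+\frac{12\nu^2}{s_{\ell+1}} .
\]
Adding this to \eqref{seg} proves \eqref{descent}, because $\frac12-\frac3{64}>\frac7{16}-\frac3{64}>\frac13$. Since $12\nu^2\le\sigma^0$, it follows that $V_{\ell+1}\le V_\ell+\gamma^{\ell+1}$, which completes the induction.
\end{proof}

\subsection{Proof of Theorems \ref{thm:conv} and \ref{thm:rate}}\label{app:main}

\begin{proof}
Let $K:=\sup_S\|\nabla F_\lambda\|$. If $\delta<\infty$, then $K<\infty$ by continuity. If $\delta=\infty$, then $K<\infty$ because minimizing \eqref{quad} over $\bv$ gives $\|\nabla F_\lambda\|^2\le(\sigma^0/4+2\lambda)(F_\lambda-F^*)$. Put $A:=K+2\sqrt{\sigma^0}$. The constants in $O(\cdot)$ below do not depend on $\ell$, the batches or the preconditioners.

\emph{Iterates.} By Lemma \ref{lem:level}, \eqref{step} and \eqref{error} hold for all $\ell\ge1$. We have $b_1\le A$. If $b_\ell\le A$, then \eqref{step} gives $s_\ell\|\triangle\bw^{\ell+1}\|\le2A$, and \eqref{error} gives $b_{\ell+1}\le3A/8+2\nu\le A$. Since also $\triangle\bw^1=\bd_i^0=0$, for all $\ell\ge0$ we have
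\begin{equation}\label{geo}
\|\triangle\bw^{\ell+1}\|\le\frac{2A}{\sigma^0}\gamma^\ell,\qquad\|\bd_i^\ell\|\le\frac A{\sigma_i^\ell}\le\frac A{\sigma^0}\gamma^\ell .
\end{equation}
Summing the geometric series shows that $\bw^\ell$ has a limit $\bw^\infty\in S$, and that $\bw^\ell-\bw^\infty$ and $\bw_i^\ell-\bw^\infty$ are $O(\gamma^\ell)$. All these points lie in the ball of radius $3A/(\sigma^0(1-\gamma))$. On this ball the mini-batch gradients are bounded, so $F_i$ and $F_\lambda$ are Lipschitz there.

\emph{Multipliers.} For $\ell\ge1$, \eqref{id1} and \eqref{geo} give $\|\bpi_i^\ell+\bg_i^\ell\|\le A\gamma^\ell/8$. Hence $\bpi_i^\ell=O(1)$, and by unbiasedness,
\[
\|\E_\ell\bpi_i^\ell+\nabla F_i(\bw^\infty)\|\le A\gamma^\ell/8+r_i\|\bw^\ell-\bw^\infty\|=O(\gamma^\ell).
\]
Enlarging the constant covers $\ell=0$, so \eqref{rate-w} holds. Taking expectations gives the bound for $\E\bpi_i^\ell$.

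\emph{Function values.} We have $F_\lambda(\bw^\ell)-F_\lambda(\bw^\infty)=O(\gamma^\ell)$. Since $\bpi_i^\ell$ and $\sigma_i^\ell\bd_i^\ell$ are bounded,
\[
\cL^\ell-F_\lambda(\bw^\ell)=\sum_{i=1}^m\alpha_i\Big[F_i(\bw_i^\ell)-F_i(\bw^\ell)+\big\langle\bpi_i^\ell+\tfrac12\sigma_i^\ell\bd_i^\ell,\bd_i^\ell\big\rangle\Big]=O(\gamma^\ell).
\]
Also $\widetilde\cL^\ell-\cL^\ell=O(\gamma^\ell)$ by \eqref{def-Lt} and \eqref{geo}. This proves \eqref{rate-F}, and hence Theorem \ref{thm:rate}. Every assertion of Theorem \ref{thm:conv} follows from these bounds.
\end{proof}

\begin{remark}
The proof above takes from Lemma \ref{lem:level} only the inclusion $\bw^\ell\in S$. Under the bound \eqref{strong} used in \cite{pisa}, this inclusion needs no merit function at all. Put $G:=\sqrt{\sigma^0/512}$ and suppose $\bw^1,\dots,\bw^\ell\in S$. From $\sigma_i^1\|\bd_i^1\|\le G$ and \eqref{id3} we get $\sigma_i^k\|\bd_i^k\|\le3G$ for $1\le k\le\ell$. Then \eqref{id2} gives $t_k\|\bw^{k+1}\|\le(t_k-\lambda)\|\bw^k\|+4G$. Starting from $\bw^1=0$, this recursion yields both $\lambda\|\bw^{\ell+1}\|\le4G$ and $\|\bw^{\ell+1}\|\le4G/(\sigma^0(1-\gamma))$. So every $\bz\in\N(2\delta)$ on the segment from $0$ to $\bw^{\ell+1}$ satisfies
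\[
F_\lambda(\bz)-F(0)\le G\|\bz\|+\frac\lambda2\|\bz\|^2\le3G\|\bz\|\le\frac{12G^2}{\sigma^0(1-\gamma)}<\frac1{1-\gamma}.
\]
The segment principle now gives $\bw^{\ell+1}\in S$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:grad}}\label{app:grad}

\begin{proof}
Here $\kappa\ge1$ and $t_\ell\le\kappa s_\ell$. By \eqref{step} and \eqref{descent},
\[
\frac{\|\nabla F_\lambda(\bw^\ell)\|^2}{s_\ell}\le2\kappa^2\Big(\frac{b_\ell^2}{s_\ell}+s_\ell\|\triangle\bw^{\ell+1}\|^2\Big)\le6\kappa^2\Big(V_\ell-V_{\ell+1}+\frac{12\nu^2}{s_\ell}\Big).
\]
Sum over $\ell=1,\dots,T$, use $V_1-V_{T+1}\le F(0)+2-F^*$, and divide by $\sum_{\ell=1}^T1/s_\ell=\gamma(1-\gamma^T)/(\sigma^0(1-\gamma))$. The claim follows because $\gamma\ge3/4$.
\end{proof}

\end{document}
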